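# Adam Makes Unregularized Softmax Gradient Play Converge in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time guarantees for softmax gradient play in potential games add a regularizer to the objective. Without one, plain gradient play can take exponential time with a single player, and natural gradient play can take exponential time with two. We prove that no regularizer is needed if each player runs ordinary Adam with a long second-moment memory and a negligible stability constant. With bounded, nondegenerate noise in the estimated action values, all but a $\delta$-fraction of polynomially many iterates are $\delta$-Nash equilibria, in every finite Markov potential game. With one player, the last iterate is $\delta$-optimal. The mechanism is the anti-regularization that backward error analysis has revealed in Adam: it discards actions slowly and recovers them quickly. The degree of our polynomial is very large.

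## 1. Introduction

Softmax gradient play represents each player's policy by logits and moves them along the gradient of that player's return. The partial derivative for an action is proportional to its probability. An action that was bad early in training therefore has a tiny gradient when it later becomes good, and learning can stall far from equilibrium.

For a Markov decision process (MDP) with states $\mathcal S$ and effective horizon $H$, Li et al. (2023) showed that softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations. The natural gradient avoids this (Agarwal et al., 2021), but the remedy does not extend to several players. In a one-state game, natural gradient play is the multiplicative weights update. Anagnostides et al. (2026a) proved that it can need $2^{\Omega(m\log m)}$ rounds to reach an approximate equilibrium of an $m\times m$ potential game.

Zhang et al. (2022) analyzed both methods in Markov potential games. Their unregularized bounds contain a trajectory-dependent constant that can be arbitrarily large, and they remove it by adding a log-barrier. They write that their findings "suggest that regularization is crucial for obtaining fast convergence" under the softmax parameterization. This leaves a basic question. *Can a standard optimizer, given only logit gradients of the unregularized returns, reach approximate equilibrium in polynomial time?*

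Our answer starts from the backward error analysis of Cattaneo, Klusowski and Shigida (2024). They found that when Adam remembers squared gradients longer than gradients, its modified equation contains a term that resists the decrease of the gradient's one-norm. They proposed this term as a cause of poor generalization. For softmax policies, however, gradients that decrease too quickly are the obstacle, and the same effect becomes useful. Our contributions are as follows.

- Theorem 3.3 shows that Adam, run on the logits of a smooth objective over a product of simplices, spends most of a polynomially long run at approximate first-order points of the *constrained* problem. No action has a substantial positive advantage there, however small its probability.
- Corollary 4.1 answers the question above for every finite Markov potential game with noisy action values. It uses no barrier, entropy bonus, weight decay or projection. It assumes neither isolated equilibria nor a gap, and has no trajectory-dependent constant. A learner with exact gradients can supply the noise itself.
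- Lemma B.1 places the iterates on a solution of a perturbed ODE whose errors are small *relative to each action's probability*. This lets the analysis follow exponentially unlikely actions for polynomially long times.

### 1.1 Related Work

**Learning in potential games.** Polynomial guarantees are known for projected gradient play (Leonardos et al., 2022) and regret matching$^+$ (Anagnostides et al., 2026b), neither of which updates logits. For softmax policies they are known with a log-barrier (Zhang et al., 2022) and, in one-state games, with entropy (Cen et al., 2022). These rates are much better than ours. Anagnostides et al. (2026a) give an upper bound exponential in $1/\delta^2$ for lazy, alternating no-regret dynamics. We know of no earlier polynomial bound for unregularized softmax gradient play.

**Softmax policy gradient.** Agarwal et al. (2021) prove asymptotic convergence in MDPs. The $O(1/n)$ rate of Mei et al. (2020) depends on the smallest probability ever given to an optimal action, which is the quantity exploited by Li et al. (2023).

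**Differential equations for Adam.** Backward error analysis was applied to gradient descent by Barrett and Dherin (2021), and to Adam with fixed momentum parameters by Cattaneo et al. (2024). Fernández-Hernández et al. (2026) also study the mismatch between Adam's two memories. ODEs that keep the second moment as a state variable appear in da Silva and Gazeau (2020) and Barakat and Bianchi (2021). We remove the first memory and keep the second. Bai et al. (2026) use a related effect: on degenerate polynomials, a decaying second moment acts as an exponentially growing learning rate.

### 1.2 Notation

The coordinates of $\theta\in\mathbb R^p$ are partitioned into *groups* of size at least two. For $j$ in a group $G$, put
$$\pi_j=\frac{e^{\theta_j}}{\sum_{\ell\in G}e^{\theta_\ell}},\qquad q_j=\pi_j(1-\pi_j).$$
We maximize a $C^1$ function $\Phi(\theta)$, with partial derivatives $\nabla_j\Phi$.

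**Definition 1.1.** *Adam* (Kingma and Ba, 2015) has parameters $h>0$, $\beta\in[0,1)$, $\rho\in(0,1)$ and $\varepsilon\ge0$. It starts from $\theta^{(0)}=m^{(0)}=\nu^{(0)}=0$. Given an estimate $g^{(n)}$ of $\nabla\Phi(\theta^{(n)})$, it sets
$$m_j^{(n+1)}=\beta m_j^{(n)}+(1-\beta)g_j^{(n)},\qquad \nu_j^{(n+1)}=\rho\nu_j^{(n)}+(1-\rho)\big(g_j^{(n)}\big)^2,$$
$$\theta_j^{(n+1)}=\theta_j^{(n)}+h\,\frac{m_j^{(n+1)}/(1-\beta^{n+1})}{\sqrt{\nu_j^{(n+1)}/(1-\rho^{n+1})+\varepsilon}},$$
with the convention $0/0=0$.

The update is coordinatewise, so players can run it independently.

## 2. Anti-Regularization on the Simplex: an Informal Summary

This section is heuristic and is not used in the proofs.

For small $\varepsilon$, the full-batch correction of Cattaneo et al. (2024) is a multiple of $\nabla_j\|\nabla\Phi\|_1$. Along the leading-order sign flow, this quantity equals $\frac{d}{dt}\nabla_j\Phi$. To the same order, their equation can thus be written
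$$\dot\theta_j=\operatorname{sign}(\nabla_j\Phi)\Big(1+\tau\frac{d}{dt}\log|\nabla_j\Phi|\Big),\qquad \tau=\frac h2\Big(\frac{1+\rho}{1-\rho}-\frac{1+\beta}{1-\beta}\Big).$$
Consider a rare action with constant advantage $A$, and freeze the other logits. Its gradient is $\pi A$, with $\pi$ nearly proportional to $e^{\theta}$. The logit falls at speed $1/(1+\tau)$ if $A<0$ and rises at speed $1/(1-\tau)$ if $A>0$. So $\rho>\beta$ favors recovery, although only slightly while the expansion is valid.

To amplify the effect, take $\rho=e^{-2\alpha h}$ with $\alpha$ small, so that $\tau\approx1/(2\alpha)$. Keep $R=\sqrt\nu$ as a variable. If the gradient estimate has second moment $\lambda\pi^2$, then $y=R/\pi$ obeys
$$\dot\theta=A/y,\qquad \dot y=-A+\alpha\lambda/y-\alpha y .$$
The equilibrium is $y\approx|A|/\alpha$ for $A<0$ and $y\approx\alpha\lambda/A$ for $A>0$. This gives the last row of Table 1.

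*Table 1. Speed of the logit of a rare action.*

| Method | Falling ($A<0$) | Rising ($A>0$) |
|---|---|---|
| Gradient play | $\pi\lvert A\rvert$ | $\pi A$ |
| Natural gradient play | $\lvert A\rvert$ | $A$ |
| Adam, small $\tau$ | $1/(1+\tau)$ | $1/(1-\tau)$ |
| Adam, small $\alpha$ | $\alpha$ | $A^2/(\alpha\lambda)$ |

An action suppressed for time $t$ is recovered in time of order $\alpha^2t$. Recoveries should therefore occupy a small fraction of the run.

The main difficulty is that the other logits are not frozen. If the softmax normalizer grows at rate $\alpha$ or more, $\pi$ shrinks at least as fast as $R$ can forget, and recovery may never start. The proof must rule this out.

## 3. Main Result: Polynomial Time on a Product of Simplices

Fix a constant $M\ge1$.

**Assumption 3.1 (objective).** We have $0\le\Phi\le M$ and $\nabla_j\Phi=\pi_jA_j$. The *advantages* $A_j$ satisfy $\sum_{j\in G}\pi_jA_j=0$ in each group, and
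$$|A_j(\theta)|\le M,\qquad |A_j(\theta)-A_j(\theta')|\le M\|\pi(\theta)-\pi(\theta')\|_1 .$$

**Assumption 3.2 (estimates).** With $\mathbb E_n$ denoting expectation given the past,
$$\mathbb E_n g_j^{(n)}=\nabla_j\Phi(\theta^{(n)}),\qquad |g_j^{(n)}|\le Mq_j(\theta^{(n)}),\qquad \mathbb E_n\big(g_j^{(n)}\big)^2\ge \frac{q_j(\theta^{(n)})^2}{M^2}.$$

The factor $q_j$ arises whenever noisy action values are backpropagated through a softmax (Section 4). In particular, the noise vanishes with an action's probability, just as the signal does.

**Theorem 3.3.** *There are absolute constants $K_0$ and $c$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, and let $K\ge\max\{K_0,M,p,(1-\beta)^{-1}\}$ be an integer. Run Adam with*
$$0<h\le K^{-c},\qquad \rho=\exp(-2h/K^{13}),\qquad 0\le\varepsilon\le e^{-1/h}$$
*for $N=\lfloor K^{262}/h\rfloor$ steps. Then, with probability at least $1-h$:*

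1. *$\max_jA_j(\theta^{(n)})\le2/K$ for all but at most $N/K$ of the indices $n<N$;*
2. *$\Phi(\theta^{(N)})\ge\Phi(\theta^{(n)})-1/K$ whenever $N/2\le n\le N$.*

**Remark 3.4.** If $\Phi=f(\pi)$ and $f$ has a Lipschitz gradient, Assumption 3.1 holds, after adding a constant to $f$, with $A_j=\partial_jf-\sum_{\ell\in G}\pi_\ell\partial_\ell f$. Part 1 then gives $\max_{\pi'}\langle\nabla f(\pi),\pi'-\pi\rangle\le p/K$. A bound on $\|\nabla\Phi\|$ would not imply this, since $\nabla\Phi$ is small near every vertex.

*Proof sketch.* The full proof is in the appendix. We cut time into long windows. Since $\Phi$ is bounded and almost increasing, the probabilities barely move in most windows. In such a window, a comparison argument controls the normalizer and shows that an oversized second moment is forgotten. After that, any action with advantage at least $1/K$ makes its $\log R_j$ rise quickly. But $\log R_j$ is bounded above and never falls faster than $\alpha=K^{-13}$, so few windows can contain such a rise.

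## 4. Application: Markov Potential Games

Consider a finite stochastic game with rewards in $[0,1]$, discount factor $\gamma$, and $H=(1-\gamma)^{-1}$. The initial distribution $\mu$ has smallest entry $\mu_{\min}>0$. Coordinates are triples $j=(i,s,a)$ of a player, a state and one of that player's actions, and the groups are the pairs $(i,s)$. Thus $p=|\mathcal S|\sum_i|\mathcal A_i|$.

Let $J_i$ be player $i$'s discounted return from $\mu$. The game is a *Markov potential game* if some function $\Phi$ changes by the same amount as $J_i$ under every unilateral change of player $i$'s policy, for every $i$. A profile is *$\delta$-Nash* if no player can gain more than $\delta$ by deviating.

Let $d$ be the normalized discounted state distribution of the current profile. Let $Q_i(s,a)$ be the action value averaged over the other players' actions, and $V_i(s)$ the state value. We allow either of two kinds of feedback.

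- **Sampled values.** A state $s\sim d$ is drawn. Given $s$ and the past, player $i$ receives an unbiased estimate $\widehat Q_i$ of the vector $Q_i(s,\cdot)$. Its entries lie in $[-2H,2H]$ and its covariance is at least $\sigma^2I$, where $0<\sigma\le1$. The player uses
$$g_{i,s,a}=H\pi_i(a|s)\Big(\widehat Q_i(a)-\sum_{a'}\pi_i(a'|s)\widehat Q_i(a')\Big),$$
and zero at the other states.
- **Exact gradients.** The player uses $g_j=\nabla_jJ_i\pm\sigma q_j$, with independent fair signs and $0<\sigma\le1$.

**Corollary 4.1.** *Let $\delta\in(0,1)$ and $\beta\in[0,1)$. There are $h$, $\rho$ and*
$$N=\operatorname{poly}\big(p,\,H,\,\mu_{\min}^{-1},\,\sigma^{-1},\,(1-\beta)^{-1},\,\delta^{-1}\big),$$
*depending only on the listed quantities, such that the following holds in every Markov potential game. If all players run Adam with $0\le\varepsilon\le e^{-1/h}$, then with probability at least $1-\delta$, all but a $\delta$-fraction of the first $N$ profiles are $\delta$-Nash. If there is one player, then on the same event the last policy is $\delta$-optimal.*

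*Proof.* Changing one player's policy at a time shows that the range of $\Phi$ has length at most $pH$. We may therefore assume $0\le\Phi\le pH$. The policy gradient theorem (Zhang et al., 2022, eq. (4)) gives $\nabla_j\Phi=\nabla_jJ_i=\pi_jA_j$, where
$$A_{i,s,a}=Hd(s)\big(Q_i(s,a)-V_i(s)\big).$$
These advantages average to zero in each group and satisfy $|A_j|\le H^2(1-\pi_j)$.

Put $\Delta=\|\pi-\pi'\|_1$. At every state, the two joint action distributions are within $\Delta$ in one-norm. By the resolvent identity, $V_i(s)$ and $Hd(s)$ change by at most $H^2\Delta$, and $Q_i(s,a)$ by at most $2H^2\Delta$. Hence $A_j$ is $4H^3$-Lipschitz.

Both estimators are unbiased and bounded by $4H^2q_j$. The first has second moment at least $d(s)H^2\sigma^2q_j^2\ge\mu_{\min}\sigma^2q_j^2$, because $Hd(s)\ge\mu(s)$. The second has second moment at least $\sigma^2q_j^2$. So both assumptions hold with
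$$M=\max\{pH,\,4H^3,\,(\sigma\sqrt{\mu_{\min}})^{-1}\}.$$

By the performance difference lemma, a deviation to $\pi_i'$ gains
$$H\sum_{s,a} d'(s)\,\pi_i'(a|s)\big(Q_i(s,a)-V_i(s)\big)\le \frac{H}{\mu_{\min}}\max_jA_j,$$
where $d'$ is the state distribution after the deviation. Apply Theorem 3.3 with the smallest admissible $K\ge3H/(\mu_{\min}\delta)$ and with $h=K^{-c}$. Part 1 gives the first claim.

With one player, some $n\in[N/2,N)$ satisfies the bound in part 1. By part 2, the last policy is suboptimal by at most $2H/(K\mu_{\min})+1/K\le\delta$. ∎

## 5. Limitations and Future Directions

The result is qualitative. We have not optimized the exponents, and the proof gives $c$ of order $10^4$. We also assume exact arithmetic and an $\varepsilon$ that is zero or exponentially small. The theorem does not cover default hyperparameters, and we report no experiments.

The lower bound on the second moment in Assumption 3.2 is essential to our argument. It prevents nearly tied actions from having tiny denominators. We make no claim about completely noiseless Adam. The upper bound in that assumption requires an estimate for every action at the sampled state, so it excludes single-action bandit feedback.

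With several players we control most iterates, but not necessarily the last one.

## Appendix A. Overview

Appendix B derives the modified equation and is the only place where probability enters. Appendix C bounds its solutions. Appendix D analyzes windows with little movement, and Appendix E proves Theorem 3.3.

Throughout, the hypotheses of the theorem hold, and
$$\alpha=K^{-13},\qquad W=K^{36},\qquad \zeta=K^{-55},\qquad T=K^{262},\qquad \eta=K^{-283}.$$
Numerical inequalities use $K\ge K_0$ without comment. We need three elementary facts:

- $|\pi_jA_j|\le Kq_j$ along the iterates, by Assumption 3.2. At every $\theta$, Assumption 3.1 gives $|\pi_jA_j|\le K\min\{\pi_j,1-\pi_j\}$.
- $\log q_j$ and $\log\pi_j$ are $2$-Lipschitz in $\|\theta\|_\infty$.
- $\|\partial\pi/\partial\theta_j\|_1=2q_j$.

All trajectories below are Lipschitz, and differential relations hold almost everywhere.

## Appendix B. The Modified Equation

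Put $B=\lceil h^{-1/8}\rceil$, $n_1=B\lceil h^{-1/4}\rceil$ and $t_1=n_1h$. For multiples $n\ge n_1$ of $B$, set $\theta(nh)=\theta^{(n)}$ and $R_j(nh)=(\nu_j^{(n)})^{1/2}$. Interpolate $\theta$ and $\log R_j$ linearly between these times. We evaluate $\pi_j$, $q_j$ and $A_j$ along $\theta(t)$.

**Lemma B.1.** *With probability at least $1-h$, the interpolation is well defined and satisfies, on $[t_1,T]$,*
$$\dot\theta_j=\chi\,\frac{\pi_jA_j+e_j}{R_j},\qquad \frac{\dot R_j}{R_j}=\alpha\Big(\frac{\lambda_jq_j^2}{R_j^2}-1\Big).\tag{1}$$
*The functions $e_j,\lambda_j,\chi$ obey*
$$|e_j|\le\eta q_j,\qquad |\pi_jA_j+e_j|\le2Kq_j,\qquad \frac1{2K^2}\le\lambda_j\le2K^2,\qquad 0\le\chi\le1,$$
*and $\chi=1$ on $[W,T]$. Moreover $R_j\le K$, $t_1\le\eta$, $\|\theta(t_1)\|_\infty\le\eta$, and $\|\theta^{(n)}-\theta(nh)\|_\infty\le\eta$ for $n_1\le n\le N$.*

*Proof.* Write $O^*(u)$ for a quantity bounded in absolute value by $K^{c'}u$, where $c'$ is an absolute constant independent of $c$. The constant $c$ is chosen last.

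**Step 1: deterministic bounds.** For $k\le n$ we have $(1-\rho)\rho^{n-k}(g_j^{(k)})^2\le\nu_j^{(n+1)}$. Since $(1-\beta)/(1-\beta^{n+1})\le1$, it follows that
$$|\theta_j^{(n+1)}-\theta_j^{(n)}|\le\frac{h}{\sqrt{1-\rho}\,(1-\beta/\sqrt\rho)}=O^*(h^{1/2}).\tag{2}$$
Together with $|g_j^{(n)}|\le K$, this gives the last sentence of the lemma.

Over at most $n_1$ steps, $\theta$ moves by $O^*(h^{1/8})$. Thus $q_j$ and $\pi_j$ change by factors $1+O^*(h^{1/8})$, and $\pi_jA_j$ changes by $O^*(h^{1/8})\pi_j$. The last bound improves to $O^*(h^{1/8})q_j$. For $\pi_j\le1/2$ this is immediate. For $\pi_j>1/2$, use $\pi_jA_j=-\sum_{\ell\ne j}\pi_\ell A_\ell$ within the group, and $1-\pi_j\le2q_j$.

The bound (2) also gives
$$|m_j^{(n)}|\le Kq_j(\theta^{(n)})(1-\beta)\sum_{k\ge0}\beta^ke^{(k+1)O^*(h^{1/2})}\le2Kq_j(\theta^{(n)}).\tag{3}$$

**Step 2: averages over a block.** Let $n\le N$ be a multiple of $B$, and put $\bar q=q_j(\theta^{(n)})$. In the rest of this proof, sums run over $n\le k<n+B$. By Step 1, $|g_j^{(k)}|\le2K\bar q$ in this range.

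Apply the Azuma–Hoeffding inequality to $g_j^{(k)}/\bar q$ and to its square. Both block averages are within $h^{1/32}$ of the averages of their conditional means, except with probability $4\exp(-h^{-1/16}/(32K^4))$. There are at most $K(N+1)$ pairs $(j,n)$, so the total failure probability is at most $h$ when $c$ is large. Outside the failure event, every block satisfies
$$\frac1B\sum_kg_j^{(k)}=\nabla_j\Phi(\theta^{(n)})+O^*(h^{1/32})\bar q,\qquad \frac{0.9\,\bar q^2}{K^2}\le\frac1B\sum_k\big(g_j^{(k)}\big)^2\le1.1K^2\bar q^2.\tag{4}$$

**Step 3: the second moment.** Suppose now that $n\ge n_1$. Applying (4) to the preceding $n_1/B$ blocks gives
$$\nu_j^{(n)}\ge(1-\rho)\,n_1\bar q^2/(2K^2)>0.\tag{5}$$
Since $B/n_1\le h^{1/4}$, the value of $\nu_j$ changes by a factor $1+O^*(h^{1/4})$ within the block. At its end,
$$\nu_j^{(n+B)}=\rho^B\nu_j^{(n)}(1+X),\qquad X=\frac{1-\rho}{\nu_j^{(n)}}\sum_k\rho^{n-k-1}\big(g_j^{(k)}\big)^2=O^*(h^{1/4}).$$
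The slope of $\log R_j$ on the block is therefore $-\alpha+\log(1+X)/(2Bh)$. Now (4) and $1-\rho=2\alpha h(1+O(h))$ give the second equation in (1), with the stated range for $\lambda_j$.

**Step 4: removing the first memory.** By (2), $\log(1/\bar q)=O^*(h^{-1/2})$. So (5) gives $\varepsilon/\nu_j^{(n)}=O^*(h)$. Also $\beta^{n}=O^*(h)$, and concavity gives
$$1\le\frac{1-\rho^{k+1}}{1-\rho^n}\le\frac{k+1}n\le1+h^{1/4}.$$
With $\chi=\sqrt{1-\rho^n}$, step $k$ of Adam thus equals $h\chi\,m_j^{(k+1)}(\nu_j^{(n)})^{-1/2}(1+O^*(h^{1/4}))$. Summing the recursion for $m_j$ gives the identity
$$\sum_km_j^{(k+1)}=\sum_kg_j^{(k)}-\frac{\beta}{1-\beta}\big(m_j^{(n+B)}-m_j^{(n)}\big).$$
By (3) and (4), the slope of $\theta_j$ is
$$\chi\,\big(\nabla_j\Phi(\theta^{(n)})+O^*(h^{1/32})\bar q\big)\big/\big(\nu_j^{(n)}\big)^{1/2}.$$
Steps 1 and 3 let us replace values at the start of the block by values at time $t$, with an error of the same order. For large $c$ this is the first equation in (1), with $|e_j|\le\eta q_j/2$. Since $|\nabla_j\Phi(\theta^{(n)})|\le K\bar q$, the numerator is at most $2Kq_j$ in absolute value.

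Finally, for $t\ge W$ we have $1-\chi\le e^{-\alpha W}\le\eta/(4K)$. There we absorb the factor $\chi$ into $e_j$. ∎

From now on we work on the event of Lemma B.1.

## Appendix C. Bounding the Solution

Put $t_*=t_1+2K^{-19}$.

**Lemma C.1.** *We have $q_j(t_*)\ge K^{-2}$ and $R_j(t_*)\ge K^{-19}$ for every $j$. On $[t_*,T]$:*

1. *$R_j\ge K^{-17}q_j$ and $|\dot\theta_j|\le2K^{18}$;*
2. *if $\pi_b\ge1/2$, then $R_\ell\le K^{20}R_b$ for every $\ell$ in the group of $b$.*

*Proof.* Let $r=\min_jR_j/q_j$. By Lemma B.1, $\|\dot\theta\|_\infty\le2K/r$, so $|\frac d{dt}\log q_j|\le4K/r$. Differentiating at a minimizing index gives
$$\tfrac d{dt}r^2\ge\alpha K^{-2}-2\alpha r^2-8Kr\ge K^{-15}/2\qquad\text{when }r\le K^{-17}.$$
Hence $r^2\ge\min\{K^{-34},K^{-15}(t-t_1)/2\}$, which proves part 1.

The same bound gives $\int_{t_1}^{t_*}2K/r\,dt\le8/K$, so $\|\theta(t_*)\|_\infty\le1$. Since $q_j\ge1/(2K)$ at the origin, $q_j(t_*)\ge K^{-2}$. Part 1 then gives $R_j(t_*)\ge K^{-19}$.

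For part 2, let $[t',t]\subseteq[t_*,t]$ be the maximal interval ending at $t$ on which $\pi_b\ge1/2$. Either $t'=t_*$ or $q_b(t')=1/4$. In both cases $R_b(t')\ge K^{-19}$, so $D=K^{40}R_b^2-R_\ell^2$ is nonnegative at $t'$. On the interval $q_\ell\le q_b$, and therefore
$$\dot D=2\alpha\big(K^{40}\lambda_bq_b^2-\lambda_\ell q_\ell^2\big)-2\alpha D\ge-2\alpha D.$$
Thus $D(t)\ge0$. ∎

Define $v=\sum_jq_j|\dot\theta_j|$, so that $\|\dot\pi\|_1\le2v$. A *window* is an interval $[kW,(k+1)W]$ with $1\le k<K^{226}$. Call it *quiet* if the integral of $v$ over it is at most $\zeta$.

**Lemma C.2.** *For $W\le t\le t'\le T$ we have $\Phi(\theta(t'))\ge\Phi(\theta(t))-2K^{-2}$. At most $2K^{165}$ windows are not quiet.*

*Proof.* On $[W,T]$, (1) and Lemma C.1 give
$$\dot\Phi=\sum_j(R_j\dot\theta_j-e_j)\dot\theta_j\ge\sum_jR_j\dot\theta_j^2-2K^{19}\eta .$$
Since $2K^{19}\eta T=2K^{-2}$, the first claim follows. By Cauchy–Schwarz,
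$$v^2\le\Big(\sum_jq_j^2/R_j\Big)\sum_jR_j\dot\theta_j^2\le K^{18}\sum_jR_j\dot\theta_j^2 .$$
As $0\le\Phi\le K$, we get $\int_W^Tv^2\,dt\le2K^{19}$. Each window that is not quiet contributes at least $\zeta^2/W=K^{-146}$ to this integral. ∎

## Appendix D. Forgetting and Recovery in a Quiet Window

Put $y_j=R_j/\pi_j$.

**Lemma D.1.** *Let $I=[t_0,t_0+W]$ be a quiet window. For every $j$:*

1. *$y_j(t)\le K^{55}\big(1+y_j(t_0)e^{-(t-t_0)/K^{35}}\big)$ on $I$;*
2. *if $A_j(t_0)\ge1/K$ and $y_j(t_0)\le e^{K/100}$, then $\int_I(\dot R_j/R_j+\alpha)\,dt\ge W$.*

*Proof.* On $I$, the vector $\pi$ moves by at most $2\zeta$ in one-norm, and each $A_j$ moves by at most $2K\zeta$.

Fix a group $G$. Call $b\in G$ its *leader* if $\pi_b(t_0)>3/4$. A leader need not exist. Call all other members of $G$ *minor*. Throughout $I$, a leader has $\pi_b\ge1/2$. A minor $j$ has $\pi_j\le4/5$, and hence $q_j\ge\pi_j/5$ and $y_j\ge K^{-17}/5$.

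For a leader, $y_b\le2K$, which proves part 1. Suppose $A_b(t_0)\ge1/K$. Then $\pi_bA_b+e_b\ge1/(4K)$ on $I$. Lemma B.1 gives $q_b\ge1/(8K^2)$ and $\dot\theta_b\ge1/(4K^2)$, contradicting quietness. So part 2 is vacuous for a leader. It remains to treat minor coordinates.

**Step 1: freezing the advantages.** For minor $j$, set $\tilde A_j=A_j+e_j/\pi_j$, so that $\dot\theta_j=\tilde A_j/y_j$. Define the constant
$$\bar A_j=\begin{cases}A_j(t_0)&\text{if }|A_j(t_0)|>6K\zeta,\\0&\text{otherwise.}\end{cases}$$
On $I$ we have $|A_j-\bar A_j|\le8K\zeta$ and $|\tilde A_j-A_j(t_0)|\le3K\zeta$. In particular,
$$|\tilde A_j-\bar A_j|\le|\bar A_j|/2\quad\text{whenever }\bar A_j\ne0.\tag{6}$$

Let $x=\sum_{\ell\in G}\pi_\ell\dot\theta_\ell$ be the logarithmic derivative of the softmax normalizer. By (1),
$$\dot y_j=F_j+(x-\alpha)y_j,\qquad F_j=-\tilde A_j+\alpha\lambda_j(1-\pi_j)^2/y_j .$$
The forcing term satisfies
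$$-\tilde A_j\le F_j\le-\tilde A_j+2K^{-11}/y_j\le K^7.\tag{7}$$

Define
$$x_0=-\frac1{R_b}\sum_{\ell\text{ minor}}\pi_\ell\bar A_\ell$$
if there is a leader $b$, and $x_0=0$ otherwise. Without a leader, $|x|\le5v$. With a leader, $1-\pi_b\le2q_b$ gives $|x-\dot\theta_b|\le5v$. In that case $\pi_bA_b=-\sum_{\ell\text{ minor}}\pi_\ell A_\ell$ also gives
$$|\dot\theta_b-x_0|\le(16K\zeta+\eta)\,q_b/R_b\le17K^{18}\zeta .$$
In both cases $\int_I|x-x_0|\,dt\le5\zeta+17/K\le1/2$. Therefore
$$\kappa(t)=\exp\Big(-\int_{t_0}^t(x-x_0)\Big)\in[1/2,2],$$
and $Y_j=\kappa y_j$ satisfies
$$\dot Y_j=\kappa F_j+(x_0-\alpha)Y_j.\tag{8}$$

**Step 2: a common comparison function.** Let $z>0$ solve
$$\dot z=1+(x_0-\alpha)z,\qquad z(t_0)=K^{-19}.$$
Consider a minor $\ell$ with $\bar A_\ell<0$. By (6) and (7), $\kappa F_\ell\ge|\bar A_\ell|/4$. Also $Y_\ell(t_0)\ge K^{-18}\ge|\bar A_\ell|z(t_0)/4$. Comparing the two linear equations gives $Y_\ell\ge|\bar A_\ell|z/4$ on $I$, and so $|\bar A_\ell|/y_\ell\le8/z$.

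Only such $\ell$ contribute positively to $x_0$. Part 2 of Lemma C.1 therefore yields
$$x_0\le K^{20}\sum_{\ell:\,\bar A_\ell<0}\frac{|\bar A_\ell|}{y_\ell}\le\frac{8K^{21}}z.\tag{9}$$
Substituting (9) into the equation for $z$ gives $\dot z\le9K^{21}-\alpha z$. Hence $z\le K^{35}$ on $I$.

For any minor $j$, the ratio $w=Y_j/z$ satisfies
$$\dot w=(\kappa F_j-w)/z,\tag{10}$$
in which $x_0$ has cancelled. Since $\kappa F_j\le2K^7$ and $z\le K^{35}$,
$$w(t)\le2K^7+K^{19}y_j(t_0)\,e^{-(t-t_0)/K^{35}}.\tag{11}$$
Now $y_j\le2zw$ proves part 1.

**Step 3: a pointwise bound on $x_0$.** By (6),
$$\frac d{dt}\sum_{\ell\text{ minor}}e^{\theta_\ell}\bar A_\ell=\sum_{\ell\text{ minor}}e^{\theta_\ell}\bar A_\ell\tilde A_\ell/y_\ell\ge0.$$
When there is a leader, $x_0$ is a negative multiple of the sum being differentiated. So $x_0(t)>0$ implies $x_0>0$ on all of $[t_0,t]$, and then $\dot z\ge1-\alpha z$ on that interval.

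Put $t'=t_0+1/\alpha$. If $t\ge t'$ and $x_0(t)>0$, it follows that $z(t)\ge1/(2\alpha)$. Combining this with (9),
$$x_0\le16K^8\quad\text{on }[t',t_0+W].\tag{12}$$

**Step 4: recovery.** Assume the hypotheses of part 2. Then $\tilde A_j\ge1/(2K)$ on $I$. Put $y_*=16K^{-10}$. If $Y_j\ge y_*$, then $y_j\ge8K^{-10}$, and (7) gives
$$\kappa F_j\le-1/(8K).\tag{13}$$

By (11), $w(t')\le e^{K/50}$. Suppose $Y_j\ge y_*$ throughout $[t',t'+W/4]$. Then (10) and (13) give $\dot w\le-w/K^{35}$ on that interval, so
$$Y_j(t'+W/4)\le K^{35}e^{K/50-K/4}<y_*,$$
a contradiction. Thus $Y_j<y_*$ at some time in the interval.

After that time, $Y_j$ cannot exceed $y_*$ within $I$. Indeed, whenever $y_*\le Y_j\le2y_*$, the relations (8), (12) and (13) give
$$\dot Y_j\le-\frac1{8K}+\frac{512}{K^2}<0.$$
Hence $y_j\le32K^{-10}$ on the second half of $I$. There,
$$\frac{\dot R_j}{R_j}+\alpha=\frac{\alpha\lambda_j(1-\pi_j)^2}{y_j^2}\ge\frac{K^5}{51200}\ge2 .$$
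By (1), the left side is nonnegative everywhere. Integrating over $I$ proves part 2. ∎

## Appendix E. Proof of Theorem 3.3

Call a quiet window *stale* if $\max_jy_j>e^{K/100}$ at its left endpoint. Call a quiet window *recovering* if it is not stale and $\max_jA_j\ge1/K$ at its left endpoint. We count both kinds.

**Stale windows.** Put $P_k=\max\{K/200,\ \max_j\log y_j(kW)\}$. By (1) and Lemma C.1, on $[t_*,T]$,
$$\tfrac d{dt}\log y_j\le2K^{23}+4K^{18}\le K^{24}.$$
Hence $P_{k+1}\le P_k+K^{60}$ for every window. Since $y_j(t_*)\le K^3$, we also have $P_1\le2K^{60}$.

In a quiet window, part 1 of Lemma D.1 and $\log(2K^{55})\le K/200$ give
$$P_{k+1}\le K/200+\max\{P_k-K,0\}.$$
So $P_k$ does not increase in a quiet window, and it drops by at least $K/200$ in a stale one. It is always positive. By Lemma C.2, the number of stale windows is at most
$$\frac{200}K\big(2K^{60}+2K^{165}K^{60}\big)\le600K^{224}.$$

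**Recovering windows.** For each $j$, the function $\dot R_j/R_j+\alpha$ is nonnegative, and
$$\int_{t_*}^T\Big(\frac{\dot R_j}{R_j}+\alpha\Big)dt\le\log\frac{K}{K^{-19}}+\alpha T\le2\alpha T .$$
By part 2 of Lemma D.1, every recovering window contributes at least $W$ to one of these $p\le K$ integrals. There are therefore at most $2K\alpha T/W=2K^{214}$ such windows.

**Conclusion.** Discard the interval $[0,W]$ and every window that is stale, recovering or not quiet. This removes at most $601K^{224}$ intervals of length $W$. They contain at most $1202\,T/(K^2h)\le N/K$ of the times $nh$.

Throughout each remaining window, $\max_jA_j(\theta(t))\le1/K+2K\zeta$. By Lemma B.1, replacing $\theta(nh)$ with $\theta^{(n)}$ changes each $A_j$, and also $\Phi$, by at most $K^2\eta$. This proves part 1.

For $N/2\le n\le N$ we have $nh\ge W$. Lemma C.2 then gives
$$\Phi(\theta^{(N)})\ge\Phi(\theta^{(n)})-2K^{-2}-2K^2\eta\ge\Phi(\theta^{(n)})-1/K,$$
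which is part 2. ∎
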